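# FIXED POINTS OF MULTIVALUED $k$-HYBRID MAPPINGS ON WEAKLY COMPACT SETS: THE EXACT RANGE OF THE PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real numbers $k$ for which every multivalued $k$-hybrid self-mapping, with nonempty closed values, of a nonempty weakly compact subset of a Hilbert space has a fixed point. They are exactly $k<0$ and $k\ge1$. The domain and the values need not be convex or norm compact. For every $k\in(0,1)$, we construct a fixed-point-free $k$-hybrid mapping on a finite subset of $\mathbb R^6$, although no single-valued example exists on any weakly compact set. For all sufficiently small $k>0$, we also construct an example with finite values on the closed unit ball of $\mathbb R^8$. Hence Lim's theorem for compact-valued nonexpansive mappings, the case $k=0$, does not extend to small positive $k$.

**Keywords.** Demicontractive mapping; Fixed point property; Hybrid multivalued mapping; Nonspreading mapping; Weakly compact set.

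**2020 Mathematics Subject Classification.** 47H04, 47H09, 47H10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, $CB(C)$ is the family of nonempty closed bounded subsets of $C$, and $\mathcal H$ is the Pompeiu–Hausdorff metric. For $S:C\to CB(C)$, we study the existence of a point of
$$F(S)=\{p\in C:p\in Sp\}.$$
The mapping $S$ is called:

(1) *$k$-hybrid*, where $k\in\mathbb R$, if, for all $a,b\in C$,
$$(1+k)\mathcal H(Sa,Sb)^2\le(1-k)\|a-b\|^2+k\,d(b,Sa)^2+k\,d(a,Sb)^2;\tag{1.1}$$

(2) *nonexpansive* if it is $0$-hybrid, and *nonspreading* if it is $1$-hybrid;

(3) *$\lambda$-demicontractive*, where $0\le\lambda<1$, if $F(S)\ne\emptyset$ and
$$\mathcal H(Sa,Sp)^2\le\|a-p\|^2+\lambda\,d(a,Sa)^2,\qquad a\in C,\ p\in F(S).$$

Mewomo, Ogunsola and Alakoya [8] proposed an inertial Tseng method for variational inequalities with demicontractive multivalued constraints. In [8, Remark 2.1], they describe the demicontractive class as more general than the nonspreading and $k$-hybrid classes. For $k\ge0$, a $k$-hybrid mapping is indeed demicontractive as soon as it has a fixed point (Lemma 2.1 below). Inequality (1.1), however, says nothing explicit about fixed points. This raises the following question.

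*For which $k$ does (1.1), together with compactness of the domain in the weak topology, force a fixed point?*

For single-valued mappings on bounded closed convex sets, the value of $k$ is irrelevant. Kohsaka and Takahashi [3] proved existence for $k=1$, Takahashi [12] for $k=\frac12$, and Aoyama, Iemoto, Kohsaka and Takahashi [1] for all $k$. Suzuki [11] removed convexity of the domain for single-valued nonspreading mappings, and his theorem is the closest predecessor of our existence result.

For multivalued mappings, the classical case is $k=0$. Following Markin [7], Lim [5] proved that a nonexpansive self-mapping with nonempty compact values of a bounded closed convex subset of a uniformly convex space has a fixed point. Extensions to other generalized nonexpansive classes appear in [6]. Multivalued nonspreading and hybrid mappings occur in the convergence theorems of [2, 4, 10], where a nonempty fixed point set is a hypothesis.

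We answer the question completely.

**Theorem 1.1.** *For $k\in\mathbb R$, the following are equivalent.*

(a) *Every $k$-hybrid mapping $S:C\to CB(C)$ on a nonempty weakly compact subset $C$ of a real Hilbert space has a fixed point.*

(b) *Every $k$-hybrid mapping $S:C\to CB(C)$ on a nonempty finite set $C\subset\mathbb R^6$ has a fixed point.*

(c) *$k<0$ or $k\ge1$.*

The case $k<0$ is degenerate: taking $a=b$ in (1.1) shows that every point is fixed. The other cases have the following features.

(i) For $k\ge1$, a weakly closed domain and one bounded orbit suffice (Theorem 4.1). At $k=1$, existence holds even though the demiclosedness principle fails.

(ii) For single-valued mappings, the same theorem holds for every $k>0$. The failure on the whole interval $(0,1)$ (Theorem 6.1) is therefore a multivalued phenomenon.

(iii) There is $k_0>0$ such that, for $0<k\le k_0$, existence fails even on a Euclidean ball and with finite values (Theorem 6.2). We do not decide the case of convex domains when $k_0<k<1$.

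(iv) For $k>1$, the endpoint and demiclosedness assumptions of [8] hold automatically (Corollary 5.1).

Section 2 contains two elementary lemmas. Section 3 estimates residuals along orbits, and Section 4 proves the existence theorem. Applications follow in Section 5, the counterexamples in Section 6, and concluding remarks in Section 7.

## 2. Preliminaries

We write $r(a)=d(a,Sa)$ and, for a bounded set $K$, $\|K\|=\sup_{y\in K}\|y\|$. Recall that $(CB(C),\mathcal H)$ is complete when $C$ is closed.

**Lemma 2.1.** *Let $S:C\to CB(C)$ be $k$-hybrid with $k\ge0$, and let $a,b\in C$.*

(i) $\mathcal H(Sa,Sb)\le\|a-b\|+(2k+\sqrt{2k})\,r(a)$.

(ii) *If $k=1$, then $\mathcal H(Sa,Sb)\le d(b,Sa)+3r(a)$.*

(iii) *If $k>1$ and $b\in Sa$, then $\|a-b\|^2\le\frac{k(k+1)}{k-1}\,r(a)^2$.*

*Proof.* Put $h=\mathcal H(Sa,Sb)$, $\delta=\|a-b\|$ and $r=r(a)$. Inserting $d(a,Sb)\le r+h$ in (1.1) gives
$$(h-kr)^2\le(1-k)\delta^2+k\,d(b,Sa)^2+k(k+1)r^2.$$
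Assertions (ii) and (iii) follow at once. Since $d(b,Sa)\le\delta+r$, the right side is at most $(\delta+kr)^2+2kr^2$, which gives (i). □

For the counterexamples, we use the *defect*
$$\Delta_S(a,b)=(1-k)\|a-b\|^2+k\,d(b,Sa)^2+k\,d(a,Sb)^2-(1+k)\mathcal H(Sa,Sb)^2.$$
Since $\Delta_S(a,a)=2k\,r(a)^2$, the condition $\inf_{C\times C}\Delta_S>0$ implies both that $S$ is $k$-hybrid and that it has no fixed point.

**Lemma 2.2.** *Let $0<k<1$, let $C$ be a bounded subset of a Euclidean space, and let $S:C\to CB(C)$ satisfy $\inf\Delta_S>0$. Then there are a finite set $P\subset C$ and a mapping $S':C\to CB(P)$ with $\inf\Delta_{S'}>0$.*

*Proof.* Let $P\subset C$ be a finite $\eta$-net of $C$, and put $S'a=\{c\in P:d(c,Sa)\le\eta\}$. Then $S'a\ne\emptyset$ and $\mathcal H(S'a,Sa)\le\eta$. Each distance in the defect is at most $\operatorname{diam}C$ and changes by at most $2\eta$. Hence $|\Delta_{S'}-\Delta_S|\le16\eta\operatorname{diam}C$, and any sufficiently small $\eta$ works. □

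## 3. The Iteration

An *orbit* of $S$ is any sequence such that
$$x_0\in C,\qquad x_{n+1}\in Sx_n\quad(n\ge0).$$
No selection rule is imposed. Following Suzuki's idea [11], we apply the defining inequality to all pairs of points of an orbit. In the multivalued setting, the resulting recursion closes if we use the smaller of two distances, one between points and one between values.

**Lemma 3.1.** *Let $S:C\to CB(C)$ be $k$-hybrid. Assume either that $k\ge1$, or that $k>0$ and $S$ is single-valued. If an orbit $\{x_n\}$ has finite diameter $D$, then*
$$\frac1N\sum_{n=1}^Nr(x_n)^2\le\Big(2+\frac1{2k}\Big)\frac{D^2}{\sqrt N},\qquad N\ge1.$$
*In particular, $\liminf_n r(x_n)=0$.*

*Proof.* For $m,n\ge1$, set $K_n=Sx_{n-1}$ and
$$E(m,n)=\min\{\mathcal H(K_m,K_n)^2,\ \|x_m-x_n\|^2\}\in[0,D^2].$$
As $x_n\in K_n$ for every $n$, we have $d(x_m,K_n)^2\le E(m,n)$. Apply (1.1) to $x_m,x_n$ and move the term $(1-k)\|x_m-x_n\|^2$ to the left. For $k\ge1$, we obtain
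$$(1+k)E(m+1,n+1)+(k-1)E(m,n)\le kE(m+1,n)+kE(m,n+1).\tag{3.1}$$
For single-valued $S$, the two distances in $E$ coincide, so (3.1) holds for every $k$.

Let $e_j=\frac1N\sum_{n=1}^NE(n+j,n)$ for $j\ge0$. Shifting the range of summation by one changes this average by at most $D^2/N$. Averaging (3.1) with $m=n+j$ therefore gives
$$e_{j+1}-2e_j+e_{j-1}\ge-\gamma D^2\quad(j\ge1),\qquad\gamma=\frac{2+1/k}{N}.$$
Since $e_0=0$, summing twice yields $D^2\ge e_J\ge Je_1-\frac12J(J-1)\gamma D^2$ for every integer $J\ge1$. Also $r(x_n)^2\le E(n+1,n)$. Thus
$$\frac1N\sum_{n=1}^Nr(x_n)^2\le e_1\le\Big(\frac1J+\frac{\gamma(J-1)}2\Big)D^2.\tag{3.2}$$
Take $J=\lceil\sqrt N\rceil$. □

**Remark 3.1.** If $S$ is multivalued and $0<k<1$, then (3.1) holds with $(1-k)D^2$ added on the right. This adds $(1-k)/k$ to $\gamma$. Taking $J=\lceil\sqrt{2k/(1-k)}\rceil$ and $N\to\infty$ in (3.2) gives
$$\inf_{a\in C}r(a)^2\le\sqrt{2(1-k)/k}\;D^2.$$
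Counterexamples with $k$ close to $1$ must therefore have residuals much smaller than their diameter. This explains the two scales in Theorem 6.1.

## 4. Existence Analysis

We first pass from approximate fixed points to fixed points. When the values shrink with the residual, Opial's argument [9] applies.

**Lemma 4.1.** *Let $C$ be weakly closed and let $S:C\to CB(C)$ be $k$-hybrid. Assume either that $k>1$, or that $k>0$ and $S$ is single-valued. If $a_n\in C$, $a_n\rightharpoonup p$ and $r(a_n)\to0$, then $Sp=\{p\}$.*

*Proof.* We have $p\in C$ and $\mathcal H(\{a_n\},Sa_n)\to0$; for $k>1$, the latter follows from Lemma 2.1(iii). For $v\in Sp$, Lemma 2.1(i) gives
$$\|a_n-v\|\le\mathcal H(\{a_n\},Sa_n)+\mathcal H(Sa_n,Sp)\le\|a_n-p\|+o(1).$$
On the other hand, $\|a_n-v\|^2-\|a_n-p\|^2\to\|v-p\|^2$. Hence $v=p$. □

For $k=1$, weak limits of approximate fixed points need not be fixed. The constant mapping on $\ell_2$ whose value is the unit sphere is nonspreading and fixes each vector of an orthonormal sequence, but does not fix $0$. We use instead a variant of the asymptotic radius method (see [5]), applied to approximate fixed points whose *values* have the least possible norm.

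**Lemma 4.2.** *Let $C$ be weakly closed and let $S:C\to CB(C)$ be nonspreading. If $S$ has a bounded orbit, then $F(S)\ne\emptyset$.*

*Proof.* Define
$$R=\lim_{\eta\downarrow0}\ \inf\{\|Sa\|:a\in C,\ r(a)\le\eta\}.$$
By Lemma 3.1, the bounded orbit has a subsequence along which $r\to0$. By Lemma 2.1(i), the values along this subsequence stay at bounded Hausdorff distance from $Sx_0$. Thus $R<\infty$. Choose $a_n\in C$ such that $r(a_n)\to0$ and $\|K_n\|\to R$, where $K_n=Sa_n$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$\varphi(z)=\lim_{\mathcal U}d(z,K_n)\quad(z\in C),\qquad c=\inf_C\varphi.$$
Lemma 2.1(ii) gives
$$\lim_{\mathcal U}\mathcal H(Sz,K_n)\le\varphi(z),\qquad z\in C.\tag{4.1}$$
In particular, $\varphi(v)\le\varphi(z)$ whenever $v\in Sz$. Hence, for $\varepsilon>0$, the nonempty set
$$C_\varepsilon=\{z\in C:\varphi(z)^2\le c^2+\varepsilon^2\}$$
contains $Sz$ whenever it contains $z$.

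We claim that $c=0$. Given $z\in C_\varepsilon$, choose $y_n\in K_n$ with $\|z-y_n\|\le d(z,K_n)+1/n$. Let $\bar y\in C$ be the weak limit of this bounded sequence along $\mathcal U$, and let $s=\lim_{\mathcal U}\|y_n-\bar y\|$. Then $s\ge\varphi(\bar y)\ge c$, and
$$c^2+\varepsilon^2\ge\varphi(z)^2=\|z-\bar y\|^2+s^2,\qquad R^2\ge\lim_{\mathcal U}\|y_n\|^2=\|\bar y\|^2+s^2.$$
So $\|z-\bar y\|\le\varepsilon$ and $\|\bar y\|^2\le R^2-c^2$. Consequently,
$$\|C_\varepsilon\|\le\sqrt{R^2-c^2}+\varepsilon.$$
An orbit starting in $C_\varepsilon$ is therefore bounded, and the values of $S$ along it lie in $C_\varepsilon$. By Lemma 3.1 and the definition of $R$, we get $R\le\sqrt{R^2-c^2}+\varepsilon$. Letting $\varepsilon\downarrow0$ proves the claim.

Now choose $z_j\in C$ with $\varphi(z_j)\le1/j$. By (4.1), $\mathcal H(Sz_j,Sz_l)\le1/j+1/l$. Thus $Sz_j$ converges to some $K\in CB(C)$, and $\lim_{\mathcal U}\mathcal H(K,K_n)=0$. Any $p\in K$ satisfies $\varphi(p)=0$, so (4.1) yields $Sp=K\ni p$. □

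**Theorem 4.1.** *Let $C$ be a nonempty weakly closed subset of $H$ and let $S:C\to CB(C)$ be $k$-hybrid. Assume either that $k\ge1$, or that $k>0$ and $S$ is single-valued. Then $F(S)\ne\emptyset$ if and only if $S$ has a bounded orbit. In particular, $F(S)\ne\emptyset$ if $C$ is weakly compact.*

*Proof.* A fixed point gives a constant orbit. Conversely, suppose that a bounded orbit exists. If $k=1$, apply Lemma 4.2. Otherwise, Lemma 3.1 provides a weakly convergent subsequence with residuals tending to zero, and Lemma 4.1 applies. □

## 5. Applications

**5.1. Hybrid mappings as fixed point constraints.** The following corollary supplies all the conditions placed on the individual constraint mappings in [8, Section 3]. The existence of a solution common to all constraints remains a separate assumption.

**Corollary 5.1.** *Let $S:H\to CB(H)$ be $k$-hybrid with $k>1$, and suppose that $S$ has a bounded orbit. Then $S$ is $0$-demicontractive and $Sp=\{p\}$ for every $p\in F(S)$. Moreover, $I-S$ is demiclosed at zero: if $a_n\rightharpoonup p$ and $r(a_n)\to0$, then $p\in F(S)$.*

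*Proof.* Combine Theorem 4.1, Lemma 2.1(i) with $a\in F(S)$, and Lemma 4.1. □

The example preceding Lemma 4.2 shows that the last two properties can fail at $k=1$.

**5.2. The fixed point set and the limits of orbits.**

**Corollary 5.2.** *Let $S:C\to CB(C)$ be $k$-hybrid.*

(i) *If $k=1$, then the distinct sets $Sp$, $p\in F(S)$, partition $F(S)$. They are equidistant: $d(q,Sp)=\mathcal H(Sq,Sp)$ for all $p,q\in F(S)$.*

(ii) *If $k\ge1$ and $C$ is norm compact, then for every orbit there is $p\in F(S)$ with $\mathcal H(Sx_n,Sp)\to0$. If moreover $k>1$, then $x_n\to p$.*

*Proof.* (i) For $p\in F(S)$, Lemma 2.1(ii) gives $\mathcal H(Sq,Sp)\le d(q,Sp)$ for all $q\in C$. Thus $q\in Sp$ implies $Sq=Sp\ni q$. The reverse inequality holds whenever $q\in Sq$.

(ii) By Lemma 3.1, some subsequence satisfies $x_{n_j}\to p$ and $r(x_{n_j})\to0$. Lemma 2.1(i) gives $\mathcal H(Sx_{n_j},Sp)\to0$, whence $p\in Sp$. Furthermore,
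$$\mathcal H(Sx_{n+1},Sp)\le d(x_{n+1},Sp)\le\mathcal H(Sx_n,Sp).$$
The first inequality follows from Lemma 2.1(ii) if $k=1$, and from Lemma 2.1(i) and $Sp=\{p\}$ if $k>1$. Both assertions follow. □

## 6. Counterexamples

We identify $\mathbb C$ with $\mathbb R^2$, with its real inner product.

**6.1. Finite domains for every $k\in(0,1)$.** We split the domain into finite sets $L(y)$, indexed by points $y$ of a disc. The mapping moves the index $y$ towards a point $z$ of the unit circle, which is stored in the remaining coordinates and is never a real multiple of $y$. A small, rapidly rotating coordinate removes the corners that the squared distance between two sets $L(y)$ would otherwise have at small scales. The next lemma describes its effect.

**Lemma 6.1.** *Let*
$$g(x)=x^2+\frac4{3\pi}\Big(1-\cos\frac{3\pi x}2\Big),\qquad\chi(x)=\min_{l\in\mathbb Z}g(x+2l).$$
*Then $\chi$ is $4$-Lipschitz, and*
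$$\chi(x+s)+\chi(x-s)-2\chi(x)\ge-8s^2\qquad(x,s\in\mathbb R),\tag{6.1}$$
$$g(x)-\chi(x)\ge x^2/3\qquad(|x|\ge3/2).\tag{6.2}$$

*Proof.* The function $g$ is even, $g<2$ on $[-1,1]$, and $g(x)\ge9$ for $|x|\ge3$. For $0\le t\le2$,
$$g(1+t)-g(1-t)=4t-\frac8{3\pi}\sin\frac{3\pi t}2\ge0.\tag{6.3}$$
Hence $\chi$ is the $2$-periodic extension of $g|_{[-1,1]}$. The derivative $g'(x)=2x+2\sin(3\pi x/2)$ vanishes at $\pm1$. So $\chi$ is $C^1$ with Lipschitz derivative, $|\chi'|\le4$, and $\chi''\ge2-3\pi>-8$ almost everywhere. This proves (6.1).

For $x=1+t$ with $\frac12\le t\le2$, (6.3) gives $g(x)-\chi(x)\ge4t-1\ge2t\ge x^2/3$. For $x\ge3$, we have $g(x)-\chi(x)\ge x^2-2\ge x^2/3$. □

**Theorem 6.1.** *For every $k\in(0,1)$, there are a nonempty finite set $P\subset\mathbb R^6$ and a $k$-hybrid mapping $P\to CB(P)$ without fixed points.*

*Proof.* Fix $\beta=1/24$ and $\varepsilon=(1-k)/100$.

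*Step 1: the mapping.* Let $M$ be a positive even integer, let $h=\pi/M$, and define the $2\pi$-periodic curve
$$\Phi(\theta)=\Big(e^{i\theta},\ h\sqrt{\tfrac2{3\pi}}\,e^{3iM\theta/2}\Big)\in\mathbb C^2.$$
Then $\|\Phi(\theta)-\Phi(\theta')\|^2=g_M(\theta-\theta')$, where
$$g_M(t)=2-2\cos t+\frac{4h^2}{3\pi}\Big(1-\cos\frac{3Mt}2\Big).$$
Put $\chi_M(t)=\min_{l\in\mathbb Z}g_M(t+2hl)$. This function is even and $2h$-periodic, and $0\le\chi_M\le2h^2$. As $M\to\infty$,
$$h^{-2}g_M(hx)\to g(x),\qquad h^{-2}\chi_M(hx)\to\chi(x),\tag{6.4}$$
locally uniformly in $x$. For the second limit, note that $g_M(t)\ge4t^2/\pi^2$ on $[-\pi,\pi]$. Hence only arguments in $[-3h,3h]$, modulo $2\pi$, can attain the minimum defining $\chi_M$.

For $y\in\mathbb C$ with $0<|y|\le1$, let
$$L(y)=\big\{(y,\sqrt\beta\,\Phi(\theta)):\theta\in\arg y+h+2h\mathbb Z\big\}\subset\mathbb C^3.$$
Let $C_M$ be the union of these finite sets. For every $a\in L(y)$,
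$$d(a,L(y'))^2=\mathcal H(L(y),L(y'))^2=|y-y'|^2+\beta\chi_M(\arg y-\arg y').\tag{6.5}$$
For $a=(y,\sqrt\beta\,\Phi(\theta))\in C_M$, put $z=e^{i\theta}$ and define
$$Sa=L\big((1-\varepsilon)y+\varepsilon z\big).$$
The argument of $y\bar z$ is an odd multiple of $\pi/M$ and $M$ is even, so $y\bar z\notin\mathbb R$. Thus $0<|(1-\varepsilon)y+\varepsilon z|\le1$, and $S:C_M\to CB(C_M)$ is well defined.

It suffices to prove that $\inf\Delta_S>0$ for some $M$. We can then apply Lemma 2.2 and restrict $S'$ to $P$.

*Step 2: the defect.* Let $a,b\in C_M$, and mark the quantities belonging to $b$ by primes. Set
$$w=z-y,\qquad s=\arg(1+\varepsilon w/y),\qquad q=z-z',\qquad m=w'-w,$$
and let $t\in(-\pi,\pi]$ represent $\theta-\theta'$. Then $y-y'=q+m$, and $\arg y-\arg y'\equiv t\pmod{2h}$. For $p,u,u'\in\mathbb C$, we have
$$\begin{aligned}&(1-k)|p|^2+k|p+u|^2+k|p-u'|^2-(1+k)|p+u-u'|^2\\&\qquad=k(|u|^2+|u'|^2)-2\langle p,u-u'\rangle-(1+k)|u-u'|^2.\end{aligned}$$
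Take $p=q+m$, $u=\varepsilon w$ and $u'=\varepsilon w'$. Together with (6.5), this gives
$$\begin{aligned}\Delta_S(a,b)={}&k\varepsilon^2(|w|^2+|w'|^2)+\varepsilon\big[(2-(1+k)\varepsilon)|m|^2+2\langle q,m\rangle\big]\\&+\beta\big[(1-k)g_M(t)+k\chi_M(t+s)+k\chi_M(t-s')-(1+k)\chi_M(t+s-s')\big].\end{aligned}\tag{6.6}$$
The first square bracket is at least $-|q|^2$, and $g_M(t)\ge|q|^2$. Hence
$$\Delta_S(a,b)\ge k\varepsilon^2(|w|^2+|w'|^2)+\big((1-k)\beta-\varepsilon\big)|q|^2-4\beta h^2,\tag{6.7}$$
where $(1-k)\beta-\varepsilon>0$.

*Step 3: rescaling.* Suppose that $\inf\Delta_S\le0$ for every even $M$. For each such $M$, choose $a,b$ with $\Delta_S(a,b)\le h^3$. By (6.7), the quantities $w,w',q$ and $t$ are $O(h)$ as $M\to\infty$. A common rotation of $y,y',z,z'$ preserves membership in $C_M$ and the value of (6.6), so we may assume $z'=1$. Along a subsequence,
$$t/h\to x,\qquad w/h\to\omega,\qquad w'/h\to\omega'.$$
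Put $\sigma=\operatorname{Im}\omega$ and $\sigma'=\operatorname{Im}\omega'$. The number
$$\arg(y\bar z)=\arg(1-w\bar z)=-\operatorname{Im}w+O(h^2)$$
is an odd multiple of $h$. So $\sigma$ is an odd integer, and the same holds for $\sigma'$. Thus $n=|\sigma-\sigma'|$ is either $0$ or at least $2$. Moreover,
$$q/h\to ix,\qquad s/h\to\varepsilon\sigma,\qquad s'/h\to\varepsilon\sigma'.$$
Dividing (6.6) by $h^2$ and using (6.4), we obtain
$$0\ge k\varepsilon^2\sigma^2+\varepsilon\Big(\frac74n^2-2|x|n\Big)+\beta\Gamma,\tag{6.8}$$
where
$$\Gamma=(1-k)g(x)+k\chi(x+\varepsilon\sigma)+k\chi(x-\varepsilon\sigma')-(1+k)\chi(x+\varepsilon\sigma-\varepsilon\sigma').$$

*Step 4: the contradiction.* Replacing $\sigma'$ by $\sigma$ changes $\Gamma$ by at most $4(1+2k)\varepsilon n\le12\varepsilon n$. By (6.1),
$$\Gamma\ge(1-k)(g-\chi)(x)-8k\varepsilon^2\sigma^2-12\varepsilon n.$$
Since $\beta=1/24$, $\sigma^2\ge1$ and $n/2\le n^2/4$, inequality (6.8) implies
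$$0\ge\frac23k\varepsilon^2+\varepsilon\Big(\frac32n^2-2|x|n\Big)+\frac{1-k}{24}(g-\chi)(x).$$
If $|x|\le3/2$, the last two terms are nonnegative, because $n=0$ or $n\ge2$. If $|x|>3/2$, then by (6.2) their sum is at least
$$-\frac23\varepsilon x^2+\frac{1-k}{72}x^2=(1-k)\Big(\frac1{72}-\frac1{150}\Big)x^2>0.$$
Both cases give $0\ge\frac23k\varepsilon^2$, which is false. □

*Proof of Theorem 1.1.* Clearly (a) implies (b). The mapping that interchanges two points is nonexpansive and has no fixed point. Together with Theorem 6.1, this shows that (b) implies (c). Finally, (c) implies (a) by Theorem 4.1 if $k\ge1$, and by taking $a=b$ in (1.1) if $k<0$. □

**6.2. A Euclidean ball for small $k>0$.** At $k=0$, Lim's theorem excludes compact-valued counterexamples on a ball. We show that this changes immediately to the right of $0$.

**Theorem 6.2.** *There is $k_0>0$ with the following property. If $0<k\le k_0$ and $C$ is the closed unit ball of a real Hilbert space of dimension at least $8$, then there is a fixed-point-free $k$-hybrid mapping $C\to CB(C)$ all of whose values lie in one finite set.*

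*Proof.* We construct a periodic set whose translates have uniformly positive defect, and then wrap these translates around a large torus.

*Step 1: a periodic set.* Let $\Lambda=8\mathbb Z^2$ and $U=\{u\in\mathbb R^2:d(u,\Lambda)\ge1\}$. Define
$$\Theta(\ell+v)=\ell+e^{i(2-|v|)/8}v\qquad(\ell\in\Lambda,\ |v|\le2),$$
and let $\Theta$ be the identity elsewhere. This is a bi-Lipschitz bijection of the plane which preserves $U$ and commutes with translations by $\Lambda$. It moves each point by at most $1/8$, and it rotates each boundary circle of $U$ through the angle $1/8$.

Let $\Psi(v)=(e^{i\pi v_1/4},e^{i\pi v_2/4})\in\mathbb R^4$. Choose $\lambda>0$ so large that
$$\lambda|\Psi(v)-\Psi(v')|\ge8\quad\text{whenever }d(v-v',\Lambda)\ge\tfrac14.\tag{6.9}$$
The set
$$K=\{(v,\lambda\Psi(v)):v\in U\}\cup\{(\Theta v,\lambda\Psi(v)):v\in U\}\subset\mathbb R^2\times\mathbb R^4$$
is closed and $\Lambda$-periodic, and is the union of two Lipschitz graphs over $U$. For $\xi\in\mathbb R^2$ and $z\in\mathbb R^4$, put
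$$f(\xi,z)=d((\xi,z),K),\qquad e(\xi)=\mathcal H(K,K+(\xi,0))^2,$$
where $\mathcal H$ is given by the usual formula. The function $e$ is continuous and periodic, hence bounded, and $e(\xi)\le|\xi|^2$.

*Step 2: $e(\xi)<|\xi|^2$ whenever $|\xi|>1$.* By periodicity and compactness, it suffices to prove $f(u+\xi,\zeta)<|\xi|$ for all such $\xi$ and all $(u,\zeta)\in K$.

Suppose first that $u$ lies on a boundary circle of $U$ and that $\xi$ points directly towards its centre. After a translation, $|u|=1$ and $\xi=-|\xi|u$. The other graph contains a point $(u',\zeta)$ with $u'=e^{\pm i/8}u$, and
$$|u+\xi-u'|^2=|\xi|^2+(1-|\xi|)|u-u'|^2<|\xi|^2.$$

In every other case, there is a smooth curve $u(\tau)\in U$, defined for small $\tau\ge0$, with $u(0)=u$ and $\langle\dot u(0),\xi\rangle>0$. One may use a segment or an arc of the boundary circle. Lift this curve to a graph containing $(u,\zeta)$. As the graph is Lipschitz, the squared distance from the lifted point to $(u+\xi,\zeta)$ is
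$$|\xi|^2-2\tau\langle\dot u(0),\xi\rangle+O(\tau^2),$$
which is less than $|\xi|^2$ for small $\tau>0$.

It follows that
$$\mu:=\sup_{|\xi|\ge3/2}\frac{e(\xi)}{|\xi|^2}<1.$$
Set $k_0=(1-\mu)/3$, and fix $0<k\le k_0$. Note that $1-k\ge k$.

*Step 3: the defect before wrapping.* We claim that, for all $\xi,z,z'$,
$$(1-k)(|\xi|^2+|z-z'|^2)+kf(\xi,z')^2+kf(-\xi,z)^2-(1+k)e(\xi)\ge\frac k2.\tag{6.10}$$
If $|\xi|\ge3/2$, the left side is at least $(1-k-(1+k)\mu)|\xi|^2\ge k|\xi|^2$, which suffices.

Let $|\xi|\le3/2$. Choose nearest points $(u,\zeta),(u',\zeta')\in K$ to $(\xi,z')$ and $(-\xi,z)$, respectively, and put $\rho=|u-u'|$. We have
$$|z-z'|^2+|z'-\zeta|^2+|z-\zeta'|^2\ge\tfrac13|\zeta-\zeta'|^2.$$
Using also $e(\xi)\le|\xi|^2$, we see that the left side of (6.10) is at least $kG$, where
$$G=|u|^2+|u'|^2-3\rho+\tfrac13|\zeta-\zeta'|^2.$$
There are three cases.

- If $\rho\le\frac12$, then $G\ge2-\frac32=\frac12$.
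- If $\rho\ge7$, then $G\ge\frac12\rho^2-3\rho\ge\frac72$.
- If $\frac12<\rho<7$, the parameters $v,v'$ of the two points satisfy $\frac14\le|v-v'|\le\frac{29}4$. Then (6.9) applies and gives $G\ge2-21+\frac{64}3>\frac12$.

This proves (6.10).

*Step 4: wrapping.* Let $N$ be a large integer and $R=4N/\pi$, so that $2\pi R\,\mathbb Z^2\subset\Lambda$. The mapping
$$\iota(x,z)=(Re^{ix_1/R},Re^{ix_2/R},z)\in\mathbb R^8$$
is $1$-Lipschitz. Write each $a\in\mathbb R^8$ as $(\rho_1e^{ix_1/R},\rho_2e^{ix_2/R},z)$ with radii $\rho_j\ge0$, taking $x_j=0$ if $\rho_j=0$. Define
$$Sa=\iota(K+(x,0)).$$
This set is compact and does not depend on the representative of $x$. All the values lie in one bounded set.

Choose $B>0$ with $kB^2\ge2\sup e+1$, and assume $R>B$. Let $a,b$ have coordinates $(x,z)$ and $(x',z')$, with representatives chosen so that $\xi=x'-x\in[-\pi R,\pi R]^2$. Then $\mathcal H(Sa,Sb)^2\le e(\xi)$.

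If a radius of $a$ or $b$ is less than $R-B$, then $d(a,Sb)\ge B$ or $d(b,Sa)\ge B$. Hence $\Delta_S(a,b)\ge1$.

Suppose that all four radii are at least $R-B$. For $\rho,\rho'\ge R-B$ and $|\tau|\le\pi R$,
$$|\rho e^{i\tau/R}-\rho'|^2\ge4(R-B)^2\sin^2\frac{\tau}{2R}\ge\min\{\tau^2,B^2\}-\eta_R,$$
where $0\le\eta_R\to0$ as $R\to\infty$. Indeed, the middle expression increases with $|\tau|$ and tends to $\tau^2$ uniformly on $[-B,B]$. Applying this estimate in both circular coordinates, and using the periodicity of $K$, we get
$$\begin{aligned}\|a-b\|^2&\ge\min\{|\xi|^2+|z-z'|^2,B^2\}-2\eta_R,\\ d(b,Sa)^2&\ge\min\{f(\xi,z')^2,B^2\}-2\eta_R,\\ d(a,Sb)^2&\ge\min\{f(-\xi,z)^2,B^2\}-2\eta_R.\end{aligned}$$
If one of these minima equals $B^2$, then $\Delta_S(a,b)\ge1-4\eta_R$. Otherwise, (6.10) gives $\Delta_S(a,b)\ge k/2-4\eta_R$. Thus $\inf\Delta_S>0$ for large $N$.

Restrict $S$ to a closed ball centred at $0$ which contains all its values, apply Lemma 2.2, and rescale. This proves the theorem in $\mathbb R^8$. In a larger Hilbert space, compose with the orthogonal projection onto $\mathbb R^8$. The defect at two points is then at least the defect at their projections. □

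## 7. Conclusion

On weakly compact subsets of Hilbert spaces, inequality (1.1) guarantees a fixed point for closed-valued mappings exactly when $k<0$ or $k\ge1$. Among nonnegative parameters, the nonspreading case is therefore the precise threshold at which $k$-hybrid mappings on such sets become automatically demicontractive. For single-valued mappings, only $k=0$ is exceptional.

On bounded closed convex domains with compact values, existence holds for $k=0$ by Lim's theorem, fails for $0<k\le k_0$ by Theorem 6.2, and holds for $k\ge1$ by Theorem 4.1. We have not computed or optimized $k_0$, and our arguments do not settle this convex problem for $k_0<k<1$.

## References

[1] K. Aoyama, S. Iemoto, F. Kohsaka, W. Takahashi, Fixed point and ergodic theorems for λ-hybrid mappings in Hilbert spaces, J. Nonlinear Convex Anal. 11 (2010), 335-343.

[2] P. Cholamjiak, W. Cholamjiak, Fixed point theorems for hybrid multivalued mappings in Hilbert spaces, J. Fixed Point Theory Appl. 18 (2016), 673-688.

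[3] F. Kohsaka, W. Takahashi, Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, Arch. Math. 91 (2008), 166-177.

[4] K. Lerkchaiyaphum, W. Phuengrattana, Proximal point algorithms for numerical reckoning fixed points of hybrid-type multivalued mappings in Hilbert spaces, Khayyam J. Math. 3 (2017), 81-89.

[5] T.C. Lim, A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space, Bull. Amer. Math. Soc. 80 (1974), 1123-1126.

[6] J. García-Falset, E. Llorens-Fuster, E. Moreno-Gálvez, Fixed point theory for multivalued generalized nonexpansive mappings, Appl. Anal. Discrete Math. 6 (2012), 265-286.

[7] J.T. Markin, A fixed point theorem for set valued mappings, Bull. Amer. Math. Soc. 74 (1968), 639-640.

[8] O.T. Mewomo, O.J. Ogunsola, T.O. Alakoya, Generalized viscosity inertial Tseng's method with adaptive step sizes for solving pseudomonotone variational inequalities with fixed point constraints, Appl. Set-Valued Anal. Optim. 6 (2024), 193-215.

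[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[10] S. Suantai, P. Cholamjiak, Y.J. Cho, W. Cholamjiak, On solving split equilibrium problems and fixed point problems of nonspreading multi-valued mappings in Hilbert spaces, Fixed Point Theory Appl. 2016 (2016), 35.

[11] T. Suzuki, Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping, Fixed Point Theory Appl. 2014 (2014), 47.

[12] W. Takahashi, Fixed point theorems for new nonlinear mappings in a Hilbert space, J. Nonlinear Convex Anal. 11 (2010), 79-88.
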